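# Which Sources of Complexity in Multi-Agent Combinatorial Contracts Survive Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ezra, Feldman, Molina and Schlesinger identified three sources of hardness in multi-agent combinatorial contracts: the number of critical contracts, the search over them, and equilibrium selection. Each makes the optimal contract hard to approximate with only two agents. We ask which of them remain when positive action costs are multiplied by independent random factors, with noise of at least inverse-polynomial size.

For two agents with gross substitutes rewards, none does. For all costs outside finitely many hyperplanes, equilibrium selection reduces to minimum cut, and the search takes time polynomial in the number of critical contracts. Under noise, that number is polynomial in expectation, so an exactly optimal contract can be found in smoothed polynomial time. For supermodular rewards and any fixed number of agents, we find one in expected polynomial time. For arbitrary monotone rewards and a fixed number of agents, polynomially many calls to equilibrium selection give any inverse-polynomial expected additive error. Equilibrium selection does survive with three agents: for weighted matroid rank rewards, it remains hard to approximate under 1% noise, and so does the optimal contract.

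## 1 Introduction

In a combinatorial contract [4], a principal offers an agent a share of her reward, and he responds with a set of hidden, costly actions. A set function $f$ gives the probability that the project succeeds. With a single agent, an optimal contract can be computed efficiently when $f$ is gross substitutes (GS) [4] or supermodular [3, 6]. In the multi-agent model [5], each agent receives his own share, and the agents play an equilibrium chosen by the principal.

Ezra, Feldman, Molina and Schlesinger [7] showed that a second agent destroys this tractability in three different ways. Their analysis uses *critical contracts*, the cheapest contracts that sustain each equilibrium.

- Supermodular rewards can have super-polynomially many critical contracts, and admit no finite approximation unless $\mathrm P=\mathrm{NP}$.
- For GS rewards, finding a good critical contract can take exponentially many queries, even when there are few of them.
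- For weighted matroid rank functions (WMRF), selecting the best equilibrium of a given contract admits no PTAS unless $\mathrm P=\mathrm{NP}$.

All three constructions use finely tuned costs. The first needs exponential precision, and the other two need exact indifferences. This leaves open whether the hardness comes from strategic interaction or from numerical coincidence.

> *Which sources of complexity survive a small perturbation of the costs?*

For these reward classes and two agents, all the hardness disappears. With a third agent, the hardness of equilibrium selection returns.

### 1.1 Our Framework

The reward function is adversarial and is never perturbed. Costs are positive, and we use two assumptions on them. Costs are *generic* if every best response is the unique best response at some share. This excludes only finitely many hyperplanes. Costs are *perturbed* if they are independent, each is at least $2^{-\Lambda}$, and the logarithm of each has density at most $\phi$.

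The second assumption is a relative-error version of smoothed analysis [1, 16]. It covers nominal costs multiplied by independent uniform factors in $[1-1/\phi,1+1/\phi]$, for $\phi\ge2$. In that case $\Lambda$ is linear in their bit length. Such noise leaves exponentially small costs exponentially small.

### 1.2 Our Results

Throughout, there are $n$ agents, $m$ actions and $K$ critical contracts in $[0,1]^n$.

**Gross Substitutes Rewards (No Source Survives for Two Agents).** We remove each of the three obstacles separately.

**Theorem 1** (Theorems 3.1, 3.5 and 3.8). *Consider two agents with GS rewards. For generic costs, the Equilibrium Selection Problem is solvable in polynomial time, and the Optimal Contract Problem in time polynomial in $m$ and $K$. For perturbed costs, $\mathbb E[K]=O(m^6\phi^2\Lambda^2)$.*

An exactly optimal contract can therefore be found in smoothed polynomial time. For WMRF rewards, it can be found in polynomial time for every generic cost vector. The previous guarantee for these classes was a constant-factor approximation [5]. We do not know whether $K$ is polynomial for every generic two-agent GS instance.

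**WMRF Rewards (Equilibrium Selection Survives for Three Agents).** The restriction to two agents is necessary.

**Theorem 2** (Theorem 3.11). *For three agents with WMRF rewards, neither problem admits a PTAS under independent 1% multiplicative noise, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Supermodular Rewards (Few Critical Contracts Matter).** Here $K$ can remain exponential under constant noise (Remark 4.5). However, the principal only uses the greatest equilibrium of each contract, and there are few of these.

**Theorem 3** (Theorem 4.1 and Proposition 4.6). *For supermodular rewards, perturbed costs and fixed $n$, the expected number of distinct greatest equilibria is $O(m^2(m^3\phi\Lambda)^{n-1})$. The exponent of $\phi$ is optimal among bounds polynomial in $m$ and $\Lambda$. An optimal contract can be computed in expected polynomial time.*

**Arbitrary Rewards (Only Equilibrium Selection Can Survive).** Up to additive error, noise removes the other two obstacles for every reward function.

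**Theorem 4** (Theorem 5.1). *For monotone rewards, perturbed costs and fixed $n$, an algorithm making $O((m\phi\Lambda/\delta)^n)$ calls to equilibrium selection has expected additive error at most $\delta$.*

| Rewards | Agents | Worst-case costs [7] | Perturbed costs |
|---|---|---|---|
| WMRF | 2 | No PTAS (selection) | Exact, polynomial time |
| GS | 2 | No PTAS (search) | Exact, smoothed polynomial time |
| Supermodular | Fixed $n\ge2$ | No finite factor (number) | Exact, expected polynomial time |
| WMRF | 3 | No PTAS (selection) | No PTAS (selection) |

*Table 1: The Optimal Contract Problem, with the source of hardness in parentheses.*

### 1.3 Our Techniques

**Gross Substitutes Rewards.** Best responses under GS rewards shrink as the other agent does more [8]. Reversing one agent's order turns a two-agent game into one of complements, a device due to Vives [17]. Without ties, each added action displaces at most one action. As in Fleiner's treatment of stable matchings [9], the equilibria then form a distributive lattice.

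Using the potential function of [5], we show that each step in this lattice exchanges one action of each agent, and that the reward is additive over the steps. We then optimize by minimum cut, as Irving, Leather and Gusfield [10] do for stable marriage. Ties cause hardness in that problem as well [11].

The lattice also handles the other two obstacles. It is certified by $O(m^3)$ profiles, so we can compute where it changes. Moreover, a chain of such lattices has length $O(m^2)$, so exponentially many equilibria share few cost thresholds. With three agents, minimum cut is replaced by 3-terminal cut, which is hard.

**Supermodular Rewards.** We divide the contract space into small cells. Every greatest equilibrium in a cell can be reached from the one at its top corner by repeatedly forbidding an action whose cost is close to a threshold. A forbidden action's cost plays no further role, so each step needs a fresh coincidence. Exposing one random coefficient at a time follows the smoothed analysis of discrete optimization [1, 12].

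## 2 Model and Preliminaries

We follow [5, 7]. Agent $i\in[n]$ owns a set $T_i$ of actions, and $T$ is their disjoint union. Action $j$ costs $c_j>0$, and costs are additive. The reward $f:2^T\to[0,1]$ is monotone, satisfies $f(\emptyset)=0$, and is given by a value oracle. We write $S_i=S\cap T_i$ and $S_{-i}=S\setminus T_i$, and use $+$ and $-$ for adding and deleting one action.

Under a contract $\alpha\in[0,1]^n$ and a profile $S$, agent $i$ gets $\alpha_if(S)-c(S_i)$, and the principal gets $(1-\sum_i\alpha_i)f(S)$. The contract is *feasible* if $\sum_i\alpha_i\le1$. Its set of pure equilibria is $\mathsf{NE}(\alpha)$. Auxiliary contracts may have shares above one.

**Optimization Problems.** The *Equilibrium Selection Problem* maximizes the principal's utility over $\mathsf{NE}(\alpha)$ for a given $\alpha$. The *Optimal Contract Problem* also maximizes over $\alpha$, and its value is $\mathrm{OPT}$. Our algorithms count value queries and arithmetic operations at unit cost.

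**Critical Contracts.** The shares $a\ge0$ at which $S_i$ is a best response to $S_{-i}$ form a closed interval $I_i(S)$. Thus $S$ is an equilibrium exactly on the box $\prod_iI_i(S)$. If this box is nonempty, its lower corner $\underline\alpha(S)$ is the *critical contract* of $S$.

**Generic Costs.** Costs are generic if every best response to any $S_{-i}$ is the unique best response to $S_{-i}$ at some share. Every nonempty $I_i(S)$ then has positive length, and ties occur at only finitely many shares.

To see that this is typical, view each choice $X\subseteq T_i$ as the line $a\mapsto af(X\cup S_{-i})-c(X)$. Costs are generic if no two such lines coincide and no three meet. Coincidence forces $c(X)=c(X')$. Three lines with distinct slopes meet only if $c$ satisfies a linear equation, which is nontrivial because three distinct $0/1$ vectors are affinely independent.

**Perturbed Costs.** Let $\phi,\Lambda\ge1$ be known, and put $\kappa=2^{-\Lambda}$. Perturbed costs are at least $\kappa$, are generic almost surely, and satisfy
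$$\Pr[\theta\le c_j\le(1+\eta)\theta]\le\phi\eta\qquad\text{for all }\theta,\eta\ge0.\tag{1}$$
Following [1], an algorithm runs in *smoothed polynomial time* if, for every $\delta>0$, it stops within $\mathrm{poly}(m,\phi,\Lambda,1/\delta)$ steps with probability at least $1-\delta$.

For $0<\varepsilon\le1$, the *$\varepsilon$-grid* consists of the shares $g_k=\kappa((1+\varepsilon)^k-1)$ for $0\le k\le N$. Here $N=O(\Lambda/\varepsilon)$ is the first index with $g_N>1$. We have
$$g_k\le(1+\varepsilon)a+\varepsilon\kappa\qquad\text{for all }a\in[g_{k-1},g_k].\tag{2}$$

**Reward Function Classes.** A function is *supermodular* if its marginals are nondecreasing. A *WMRF* assigns to each set the maximum weight of an independent subset in a matroid, and every WMRF is GS. We use two standard properties of a GS function $f$ [13, 14].

- **Exchange.** For $A,A'\subseteq T$ and $x\in A\setminus A'$, we have $f(A)+f(A')\le f(A-x+z)+f(A'+x-z)$, where $z$ is either some element of $A'\setminus A$ or nothing. If $|A|=|A'|$, then $z$ can be taken to be an element. Subtracting an additive function preserves this property.
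- **Local optimality.** A choice is a best response if and only if no single addition, deletion or swap improves it. The greedy algorithm finds a best response.

## 3 Substitutes: Gross Substitutes and WMRF Rewards

Sections 3.1–3.3 concern two agents with GS rewards. Section 3.4 treats three agents.

### 3.1 The Equilibrium Selection Problem

**Theorem 3.1.** *For two agents with GS rewards and generic costs, the Equilibrium Selection Problem is solvable in polynomial time.*

Call a contract with positive shares *tie-free* if each agent has a unique best response to every choice of the other. Fix such a contract $\alpha$, and let
$$P(S)=f(S)-c(S_1)/\alpha_1-c(S_2)/\alpha_2.$$
Agent 1's best response $B_1(Y)$ to $Y\subseteq T_2$ is the unique maximizer of $P(X\cup Y)$ over $X\subseteq T_1$. Define $B_2$ in the same way.

**Lemma 3.2.** *For $y\in T_2\setminus Y$, the set $B_1(Y+y)$ is obtained from $B_1(Y)$ by deleting at most one action. The same holds for $B_2$.*

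*Proof.* Let $X=B_1(Y)$ and $X'=B_1(Y+y)$. Exchanging $y$ gives some $z\in X\setminus X'$, or nothing, with
$$P(X'\cup(Y+y))+P(X\cup Y)\le P((X'+z)\cup Y)+P((X-z)\cup(Y+y)).$$
The terms on the right are at most $P(X\cup Y)$ and $P(X'\cup(Y+y))$, respectively. Both bounds must be tight, so uniqueness gives $X=X'+z$. ∎

Let $\mathcal X$ be the set of fixed points of $\Phi=B_1\circ B_2$. The equilibria are exactly the profiles $X\cup B_2(X)$ with $X\in\mathcal X$. We call this profile the equilibrium of $X$.

**Lemma 3.3.** *At a tie-free contract, the following hold.*

1. *$\mathcal X$ is nonempty and closed under union and intersection.*
2. *Let $X\subsetneq X'$ be in $\mathcal X$, and let $S$ be the equilibrium of $X$. Then $S+x-y$ is an equilibrium for some $x\in X'\setminus X$ and $y\in S_2$.*
3. *Let $X^{\min},X^{\max}$ be the extreme members of $\mathcal X$, let $C=X^{\max}\setminus X^{\min}$, and let $S^{\min}$ be the equilibrium of $X^{\min}$. There are an injection $\mu:C\to S_2^{\min}$ and numbers $v_x$ with the following property. Whenever $H\subseteq C$ and $X^{\min}\cup H\in\mathcal X$, its equilibrium is $(S^{\min}\cup H)\setminus\mu(H)$ and has reward $f(S^{\min})+\sum_{x\in H}v_x$.*

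*Proof.* (1) By Lemma 3.2, $X\subseteq X'$ implies $B_2(X)\supseteq B_2(X')$, $\Phi(X)\subseteq\Phi(X')$, and
$$|\Phi(X')\setminus\Phi(X)|\le|B_2(X)\setminus B_2(X')|\le|X'\setminus X|.\tag{3}$$
Since $\Phi$ is monotone, it has a fixed point. Take any $X,X'\in\mathcal X$. The set $\Phi(X\cup X')$ contains $X\cup X'$, and by (3) it has at most $|X'\setminus X|$ elements outside $X$. It therefore equals $X\cup X'$. Similarly, $\Phi(X\cap X')$ lies in $X\cap X'$ and misses at most $|X\setminus X'|$ elements of $X$, so it equals $X\cap X'$.

(2) Let $Y=B_2(X)$ and $Y'=B_2(X')$. For nested fixed points, (3) holds with equality. So when the elements of $X'\setminus X$ are added to $X$ in any order, agent 2 drops exactly one action at each step. In particular, for every $x\in X'\setminus X$ we have $B_2(X+x)=Y-y$ for some $y\in Y\setminus Y'$. Symmetrically, for every $y\in Y\setminus Y'$ we have $B_1(Y-y)=X+x$ for some $x\in X'\setminus X$.

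Choose $(x,y)\in(X'\setminus X)\times(Y\setminus Y')$ maximizing $P(S+x-y)$. Either agent's best response at this profile leads to another profile of the same form, so it cannot increase $P$. Hence $S+x-y$ is an equilibrium.

(3) Suppose that $X$, $X+x$ and $X+x'$ are distinct fixed points, with best responses $Y$, $Y-y$ and $Y-y'$. Then $y\ne y'$, because $B_2$ is injective on $\mathcal X$. By part 1 and equality in (3), $X+x+x'$ is a fixed point with best response $Y-y-y'$.

Let $R=X\cup(Y-y-y')$, and write $[ab]=P(R+a+b)$. Agent 1's best responses at the equilibria $R+x'+y$ and $R+x+y'$ are unique, so
$$[xy]+[x'y']<[x'y]+[xy'].$$
The exchange property for sets of equal size gives
$$[xx']+[yy']\le\max\{[x'y]+[xy'],\ [xy]+[x'y']\},$$
$$[x'y]+[xy']\le\max\{[xx']+[yy'],\ [xy]+[x'y']\}.$$
Together, these imply $[xx']+[yy']=[x'y]+[xy']$. Costs cancel, so the same identity holds for $f$. Thus adding $x$ displaces the same action, and changes the reward by the same amount, at $X$ and at $X+x'$.

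Now fix $x\in C$, and consider the fixed points $X\not\ni x$ for which $X+x\in\mathcal X$. This family is nonempty by part 2. By part 1, it is closed under intersection and contains every fixed point lying between two of its members. By part 2, it is therefore connected by single additions and deletions. The displaced action $\mu(x)$ and the reward change $v_x$ are thus the same throughout the family.

Every fixed point is reached from $X^{\min}$ by single additions, which proves the formulas. A chain from $X^{\min}$ to $X^{\max}$ shows that $\mu$ is injective. ∎

*Proof of Theorem 3.1.* First let $\alpha$ be tie-free. Iterating $\Phi$ from $\emptyset$ and from $T_1$ gives $X^{\min}$ and $X^{\max}$. Building a chain between them by single additions gives $\mu$ and $v$.

For $x\in C$, let $M_x$ be the largest fixed point that omits $x$. To compute it, start from $X^{\min}$ and keep adding an action other than $x$ that yields a fixed point. By Lemma 3.3(2), this stops only at $M_x$.

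A set $X$ between $X^{\min}$ and $X^{\max}$ is a fixed point if and only if
$$X\subseteq M_x\quad\text{for every }x\in C\setminus X.\tag{4}$$
Necessity is immediate. Conversely, (4) makes $X$ the intersection of $X^{\max}$ with these sets $M_x$.

Condition (4) is a system of implications: $x'\in X$ forces $x\in X$ whenever $x'\in C\setminus M_x$. An additive function can be maximized or minimized subject to such implications by one minimum cut [15]. By Lemma 3.3(3), this finds the best equilibrium.

Now let $\alpha$ be arbitrary. For sufficiently small $\zeta>0$, the contracts $(\alpha_1\pm\zeta,\alpha_2\pm\zeta)$ with positive shares are tie-free. Nonempty intervals $I_i(S)$ are closed and have positive length, so $\mathsf{NE}(\alpha)$ is the union of their equilibrium sets. We solve these at most four problems, treating $\zeta$ symbolically in the greedy comparisons. ∎

**Remark 3.4.** For non-generic costs and positive shares, add an infinitesimal $\zeta^j$ to the $j$th cost. The contract becomes tie-free, strict equilibria persist, and no new equilibrium appears. The algorithm then returns an equilibrium at least as good as every strict equilibrium. The two-agent hardness of selection in [7] therefore depends on ties.

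### 3.2 Search over Critical Contracts

**Theorem 3.5.** *For two agents with GS rewards and generic costs, an optimal contract and equilibrium can be computed in time polynomial in $m$ and $K$, without knowing $K$.*

Encode a profile $S$ as $\widehat S=S_1\cup(T_2\setminus S_2)$. A possibly empty family of profiles is a *ring* if its encodings are closed under union and intersection. By Lemma 3.3, the equilibria of a tie-free contract form a ring. Set $D=m^2+m$.

**Lemma 3.6.** *A chain of rings has at most $D$ strict inclusions.*

*Proof.* There are $D$ conditions of the forms "$j\in\widehat S$", "$j\notin\widehat S$", and "$j\in\widehat S$ and $j'\notin\widehat S$" with $j\ne j'$. Suppose that each condition satisfied by a set $Z$ is satisfied by some encoding in a ring. If $\emptyset\ne Z\ne T$, then
$$Z=\bigcup_{j\in Z}\bigcap_{j'\notin Z}Z_{jj'},$$
where $Z_{jj'}$ is an encoding that contains $j$ and omits $j'$. So $Z$ belongs to the ring. For $Z=\emptyset$ or $Z=T$, use the single-action conditions. Hence each strict enlargement of a ring satisfies a new condition. ∎

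For a tie-free $\alpha$, let $W(\alpha)$ consist of the equilibria of $X^{\min}$, $X^{\max}$ and all $M_x$, together with all profiles obtained from these by toggling one action of each agent. This family has size $O(m^3)$ and is computable in polynomial time.

**Lemma 3.7.** *If $\alpha,\beta$ are tie-free and $\mathsf{NE}(\alpha)\cap W(\alpha)=\mathsf{NE}(\beta)\cap W(\alpha)$, then $\mathsf{NE}(\alpha)=\mathsf{NE}(\beta)$.*

*Proof.* By (4), the equilibria of $X^{\max}$ and the sets $M_x$ generate the ring $\mathsf{NE}(\alpha)$. Hence $\mathsf{NE}(\alpha)\subseteq\mathsf{NE}(\beta)$.

If $X^{\max}$ were larger at $\beta$, Lemma 3.3(2) at $\beta$ would give an equilibrium in $W(\alpha)\setminus\mathsf{NE}(\alpha)$. Exchanging the agents shows that $X^{\min}$ is also unchanged. If some $M_x$ were larger at $\beta$, the same lemma would give a $\beta$-equilibrium in $W(\alpha)$ in which agent 1's set strictly contains $M_x$ and omits $x$. This profile is not in $\mathsf{NE}(\alpha)$, again a contradiction.

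By (4), the two contracts have the same fixed points. They therefore have equally many equilibria, and the inclusion is an equality. ∎

*Proof of Theorem 3.5.* Write $a^+=a+(\zeta,\zeta)$ for infinitesimal $\zeta>0$. This contract is tie-free, and $\mathsf{NE}(a^+)\subseteq\mathsf{NE}(a)$. By genericity, every profile $S$ with a nonempty box lies in $\mathsf{NE}(\underline\alpha(S)^+)$.

Start with $A_1=A_2=\{0\}$. While some $a\in A_1\times A_2$ is unprocessed, process it as follows.

1. Compute $W(a^+)$.
2. For each $S\in W(a^+)$, compute $I_1(S)$ and $I_2(S)$ using local optimality.
3. If the box of $S$ meets $[0,1]^2$, add to each $A_i$ the endpoints of $I_i(S)$ that lie in $[0,1]$.

Finally, solve equilibrium selection at every feasible point of $A_1\times A_2$ and return the best pair.

*Correctness.* Let $b=\underline\alpha(S^*)\in[0,1]^2$ be critical, and round it down to $a\in A_1\times A_2$. Consider $S\in W(a^+)$. If its box misses $[0,1]^2$, it is an equilibrium at neither $a^+$ nor $b^+$. Otherwise no endpoint of $I_i(S)$ lies in $(a_i,b_i]$, so it is an equilibrium at both or at neither. Lemma 3.7 gives
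$$S^*\in\mathsf{NE}(b^+)=\mathsf{NE}(a^+)\subseteq\mathsf{NE}(a).$$
Minimality of $b$ forces $a=b$. Thus $A_1\times A_2$ contains every critical contract.

*Running time.* Each $A_i$ receives at most $K$ lower endpoints. Fix a critical contract $a$. For $s\ge a_1$, the ring $\mathsf{NE}(a^+)\cap\mathsf{NE}((s,a_2)^+)$ consists of those $S\in\mathsf{NE}(a^+)$ for which $I_1(S)$ extends beyond $s$. These rings form a chain. By Lemma 3.6, the profiles with critical contract $a$ have at most $D$ distinct finite upper endpoints for agent 1. The same holds for agent 2, so $|A_i|\le(D+1)K$. ∎

### 3.3 The Number of Critical Contracts

**Theorem 3.8.** *For two agents with GS rewards and perturbed costs, $\mathbb E[K]=O(m^6\phi^2\Lambda^2)$.*

Fix a contract $\alpha$ with positive shares, actions $x\in T_1$ and $y\in T_2$, and $\eta>0$. Call $S\in\mathsf{NE}(\alpha)$ *$(x,y)$-fragile* if it contains $x$ and $y$, and multiplying either one of $c_x,c_y$ alone by $1+\eta$ destroys the equilibrium.

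**Lemma 3.9.** *An $(x,y)$-fragile equilibrium exists with probability at most $(D\phi\eta)^2$.*

*Proof.* Condition on all costs except $c_x$ and $c_y$. Almost surely, two choices of agent 1 that agree on $x$ never tie at $\alpha$. Against a fixed choice of agent 2, two choices that differ on $x$ tie at no more than one value of $c_x$. The same holds for agent 2. So $\alpha$ is tie-free unless $c_x$ or $c_y$ takes one of finitely many exceptional values.

Let $S$ contain $x$ and $y$. Lowering the cost of a selected action preserves a best response. The pairs $(c_x,c_y)$ at which $S$ is an equilibrium therefore form either the empty set or a rectangle $(0,\theta_1(S)]\times(0,\theta_2(S)]$. Let $\mathcal F$ be the family of profiles with a nonempty rectangle.

Consider a non-exceptional value of $c_y$ smaller than every $\theta_2(S)$ with $S\in\mathcal F$. For non-exceptional $c_x$, the family $\{S\in\mathcal F:\theta_1(S)\ge c_x\}$ is then the set of equilibria containing $x$ and $y$, which is a ring. By Lemma 3.6, $\theta_1$ takes at most $D$ values on $\mathcal F$. Symmetrically, so does $\theta_2$.

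These values do not depend on $c_x$ or $c_y$. Fragility requires $c_x\le\theta_1(S)<(1+\eta)c_x$ and $c_y\le\theta_2(S)<(1+\eta)c_y$. The claim follows from (1) and independence. ∎

*Proof of Theorem 3.8.* If a critical contract pays one agent zero, he takes no action. The other share is then zero or a critical point of a single-agent GS instance, and there are $O(m^2)$ of those [4]. It remains to bound the number $K'$ of critical contracts with two positive shares.

Take $\eta=3\varepsilon$. Let $Z_\varepsilon$ count the triples $(g,x,y)$ such that $g$ is an $\varepsilon$-grid contract with positive shares and has an $(x,y)$-fragile equilibrium. By Lemma 3.9, uniformly in $\varepsilon$,
$$\mathbb E[Z_\varepsilon]\le N^2m^2(3D\phi\varepsilon)^2=O(m^6\phi^2\Lambda^2).$$

Fix generic costs. For each contract $a$ counted by $K'$, choose $S$ with $\underline\alpha(S)=a$, and round $a$ up to a grid contract $a'$. For all sufficiently small $\varepsilon$, the rounded contracts are distinct and $S\in\mathsf{NE}(a')$.

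Just below share $a_1$, some single addition, deletion or swap improves $S_1$. By continuity, one such move is indifferent at $a_1$, loses reward $\Delta\in(0,1]$, and saves cost $a_1\Delta>0$. It must delete an action $x$, and $a_1\Delta\le c_x$. By (2), making this move at share $a'_1$ loses only
$$(a'_1-a_1)\Delta\le\varepsilon(a_1+\kappa)\Delta\le2\varepsilon c_x.$$
It becomes profitable when $c_x$ is multiplied by $1+3\varepsilon$. The same argument gives an action $y$ for agent 2, so $S$ is $(x,y)$-fragile at $a'$.

Hence $K'\le\liminf_{r\to\infty}Z_{1/r}$ almost surely, and Fatou's lemma completes the proof. ∎

**Corollary 3.10.** *For two agents, the Optimal Contract Problem is solvable in smoothed polynomial time for GS rewards, and in polynomial time for WMRF rewards with generic costs.*

*Proof.* For GS rewards, combine Theorems 3.5 and 3.8 with Markov's inequality. For two-agent WMRF instances, $K=O(m^4)$ by [7, Lemma 4.1]. ∎

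### 3.4 Inapproximability for Three Agents

In 3-Terminal Cut, we are given a multigraph $G$ with $\ell$ edges and terminals $s_1,s_2,s_3$. We color its vertices with $\{1,2,3\}$, giving $s_i$ color $i$. The goal is to minimize the number $\mathrm{cut}(\chi)$ of bichromatic edges under the coloring $\chi$.

For some constant $\gamma>0$, it is NP-hard to come within an additive $\gamma\ell$ of the minimum $\mathrm{cut}^*$. This follows from the APX-hardness of Max Cut and the reduction of Dahlhaus et al. [2], which replaces each edge by a fixed gadget. We may assume that $G$ has no loops, no isolated non-terminals and no edges between terminals.

**Theorem 3.11.** *There is a constant $\rho>0$ such that, given $G$, one can construct in polynomial time a three-agent graphic WMRF instance with the following property. For every cost vector within 1% of the nominal costs, any solution attaining a $1-\rho$ fraction of the optimum of the Optimal Contract Problem, or of the Equilibrium Selection Problem at $(0.11,0.11,0.11)$, yields a coloring with $\mathrm{cut}(\chi)\le\mathrm{cut}^*+\gamma\ell$.*

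A reduction can sample the noise itself. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm in the bit model finds such a solution with probability $2/3$ under uniform 1% noise. This is the meaning of Theorem 2.

**Our Reduction.** We adapt the edge types of [7, Section 4.1]. That reduction needs an agent to be indifferent among several edges at one vertex. Ours uses only comparisons between different types.

Let $V$ be the set of non-terminals, and identify the three terminals with a root $s$. The actions are the following edges.

- For each $u\in V$ and each agent $i$, there is a *color edge* $su$ owned by $i$.
- For each edge $e=uv$ of $G$ and each $i$ with $s_i\notin e$, there is a new *gadget vertex* $z=z_{e,i}$. It has a *guard edge* $zu$ owned by $i$, and a *bonus edge* $zv$ owned by $i+1$ modulo 3.
- Each agent owns one isolated *heavy edge*.

With $M=10^4\ell$, the weights and nominal costs are:

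| | Guard | Color | Bonus | Heavy |
|---|---|---|---|---|
| Weight $w$ | 10 | 10 | 11 | $M$ |
| Nominal cost | 0.3 | 0.5 | 0.8 | $M/10$ |

The reward of a profile is the maximum weight of a forest in it. Dividing rewards and costs by $f(T)$ normalizes the instance. Since $|V|\le2\ell$, the non-heavy edges contribute at most $11(|V|+3\ell)\le0.01M$ to any reward. Let $q$ be the number of gadget vertices, and put $R=3M+10|V|+10q+2\ell\le4M$.

**Lemma 3.12.** *Let $\alpha\in[0.099,0.11]^3$, with costs within 1% of nominal. Every equilibrium defines a coloring $\chi$ and has reward at most $R-\mathrm{cut}(\chi)$. If each share covers the cost of its owner's heavy edge, then every coloring has an equilibrium attaining this bound.*

*Proof.* For an edge $j\in T_i$, put $\omega_j=w_j-c_j/\alpha_i$. These values lie in $[6.7,7.3]$ for guard edges, in $[4.5,5.5]$ for color edges, and in $[2.2,3.8]$ for bonus edges.

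Every equilibrium is a forest, since a lightest edge of a cycle adds cost but no reward. For agent $i$, weight his own edges by $\omega$ and the edges of $S_{-i}$ by $w$. His best attainable utility, divided by $\alpha_i$, is the maximum weight of a forest in $T_i\cup S_{-i}$. So a forest $S$ is an equilibrium exactly when it is such a maximum-weight forest for each $i$.

On the non-heavy edges, all $\omega$-values are positive and smaller than all $w$-values. The condition there is as follows.

$(*)$ *The chosen non-heavy edges form a spanning tree of their component. For each unchosen non-heavy edge $j$, every edge of the same owner on its tree path has $\omega$-value at least $\omega_j$.*

Let $S$ be an equilibrium, and suppose that it contains both edges at $z_{e,i}$. The bonus edge lies on a cycle with the guard edge and agent $i+1$'s color edges at the non-terminal endpoints of $e$. It is strictly lightest on this cycle for agent $i+1$, a contradiction. Thus every gadget vertex is a leaf, and each $u\in V$ has exactly one chosen color edge. Let $\chi(u)$ be its owner.

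If the bonus edge at $z_{e,i}$ is chosen, the tree path of the guard edge contains the chosen color edges at the endpoints of $e$. By $(*)$, neither endpoint has color $i$. So $e$ contributes at most two bonus edges if it is monochromatic, and at most one otherwise. This proves the upper bound.

Conversely, given $\chi$, take the heavy edges and the corresponding color edges. At $z_{e,i}$, take the bonus edge if neither endpoint of $e$ has color $i$, and the guard edge otherwise. An unchosen color or guard edge has no edge of the same owner on its tree path. For an unchosen bonus edge, the only such edges are color edges, which have larger $\omega$-values. Hence $(*)$ holds, and the reward is $R-\mathrm{cut}(\chi)$. ∎

*Proof of Theorem 3.11.* Let $\rho=\min\{10^{-3},\gamma/(4\cdot10^4)\}$. Let $\beta_i\in[0.099,0.101]$ be the cost of agent $i$'s heavy edge divided by $M$. By Lemma 3.12,
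$$\mathrm{OPT}\ge\Big(1-\sum_i\beta_i\Big)(R-\mathrm{cut}^*)\ge0.697\cdot3M=2.091M.$$
An equilibrium with $h\le2$ heavy edges gives utility at most $(1-0.099h)(h+0.01)M<1.62M$. One with all three heavy edges and some share above $0.11$ gives at most $0.692\cdot3.01M<2.083M$.

So a pair $(\alpha,S)$ with utility at least $(1-\rho)\mathrm{OPT}$ has $\beta_i\le\alpha_i\le0.11$ for all $i$. It follows that $f(S)\ge(1-\rho)(R-\mathrm{cut}^*)$. By Lemma 3.12, the same inequality holds for an approximately optimal equilibrium at $(0.11,0.11,0.11)$. In both cases the coloring of $S$ satisfies
$$\mathrm{cut}(\chi)\le\mathrm{cut}^*+\rho R\le\mathrm{cut}^*+\gamma\ell.\qquad∎$$

## 4 Complements: Supermodular Rewards

For supermodular rewards, every contract has a greatest equilibrium $S^+(\alpha)$. It is computable in polynomial time, and it is best for the principal when $\alpha$ is feasible [7, Section 3.1]. Let $K^+$ be the number of distinct profiles $S^+(\alpha)$ over $\alpha\in[0,1]^n$.

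**Theorem 4.1.** *For supermodular rewards and perturbed costs, $\mathbb E[K^+]\le O(nm^2)\cdot O(m^3\phi\Lambda)^{n-1}$. An optimal contract and equilibrium can be computed in expected time $O(m^3\phi\Lambda)^n\cdot\mathrm{poly}(m,n)$.*

### 4.1 From Equilibria to Stable Profiles

Call $S$ *$\alpha$-stable* if no agent gains by dropping actions, that is,
$$\alpha_i\big(f(S)-f(S\setminus Q)\big)\ge c(Q)\qquad\text{for all }i\text{ and }Q\subseteq S_i.$$
This is the subset stability of [5].

**Lemma 4.2.** *If $S$ is $\alpha$-stable and $U\supseteq S$ is not, then stability of $U$ is violated by a set $Q$ disjoint from $S$.*

*Proof.* Take a violating $Q\subseteq U_i$, and split it into $Q'=Q\setminus S$ and $Q''=Q\cap S$. Supermodularity gives
$$f(U)-f(U\setminus Q)\ge\big[f(U)-f(U\setminus Q')\big]+\big[f(S)-f(S\setminus Q'')\big].$$
The second bracket, multiplied by $\alpha_i$, is at least $c(Q'')$. So $Q'$ is also violating. ∎

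It follows that the union of stable profiles $S$ and $S'$ is stable. Otherwise some violating set would lie in $S'$, and by supermodularity it would violate the stability of $S'$.

For $J\subseteq T$, let $U_J(\alpha)$ be the greatest $\alpha$-stable subset of $T\setminus J$. It grows with $\alpha$, shrinks as costs increase, and does not depend on the costs in $J$.

The profile $U=U_J(\alpha)$ is the greatest equilibrium of the instance with $J$ deleted, and so is computable in polynomial time. Indeed, every equilibrium is stable. Conversely, let $X\subseteq T_i\setminus J$ be a best response to $U_{-i}$. Supermodularity and stability make $X\cup U_i$ a best response too. Then $U\cup X$ is stable, since the other agents' marginals only grow. Hence $X\subseteq U_i$, and $U_i$ is a best response.

### 4.2 Enumerating the Greatest Equilibria

Set $\varepsilon=1/(4m^3\phi)$ and $\eta=2m\varepsilon$. The $\varepsilon$-grid covers $[0,1]^n$ with $N^n$ cells. For a cell with lower corner $l$ and upper corner $u$, we build a tree whose nodes are sequences $J$ of distinct actions.

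- The root is the empty sequence, and node $J$ has label $U_J(u)$.
- If $U_J(u)=U_J(l)$, then $J$ is a leaf.
- Otherwise, $J$ has a child $(J,j)$ for each $j\notin J$ such that multiplying $c_j$ by $1+\eta$ changes $U_J(u)$.

**Lemma 4.3.** *For every $\alpha$ in the cell, $S^+(\alpha)$ is a label of the tree.*

*Proof.* Let $S=S^+(\alpha)$. Take a deepest node $J$ disjoint from $S$, and put $U=U_J(u)$. Then $U_J(l)\subseteq S\subseteq U$.

Suppose that $S\ne U$. Then $U_J(l)\ne U_J(u)$, and $U$ is not $\alpha$-stable. Lemma 4.2 gives $Q\subseteq U_i\setminus S$ with $\alpha_i\Delta<c(Q)$, where $\Delta=f(U)-f(U\setminus Q)\le1$. Let $j$ be the most expensive action of $Q$. By (2),
$$u_i\Delta<(1+\varepsilon)c(Q)+\varepsilon\kappa\le c(Q)+\varepsilon(m+1)c_j\le c(Q)+\eta c_j.$$
So multiplying $c_j$ by $1+\eta$ makes $U$ unstable at $u$. Thus $(J,j)$ is a deeper node disjoint from $S$, a contradiction. ∎

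Group the cells into at most $nN^{n-1}$ *diagonals*, in which the upper corner of each cell is the lower corner of the next.

**Lemma 4.4.** *The trees along one diagonal have at most $2m^2$ non-root nodes in expectation.*

*Proof.* Fix a cell and a sequence $(j_1,\dots,j_k)$, and write $J_t=(j_1,\dots,j_t)$. Let $E_t$ be the event that multiplying $c_{j_t}$ by $1+\eta$ changes $U_{J_{t-1}}(u)$. Let $F$ be the event $U_{J_{k-1}}(u)\ne U_{J_{k-1}}(l)$. The sequence is a node only if $E_1,\dots,E_{k-1}$ and $F$ all hold.

As $c_{j_t}$ increases, $U_{J_{t-1}}(u)$ shrinks, so it changes at most $m$ times. By (1), conditioned on all other costs, $E_t$ has probability at most $m\phi\eta=1/(2m)$. Moreover, for $t<k$, none of $E_{t+1},\dots,E_{k-1},F$ depends on $c_{j_t}$. Integrating out $c_{j_1},\dots,c_{j_{k-1}}$ in this order gives
$$\Pr[(j_1,\dots,j_k)\text{ is a node}]\le(2m)^{-(k-1)}\Pr[F].$$
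Along a diagonal, $U_{J_{k-1}}$ only grows, so $F$ holds in at most $m$ cells. Summing over cells and sequences gives at most $\sum_{k\ge1}m^k(2m)^{-(k-1)}m=2m^2$. ∎

*Proof of Theorem 4.1.* The roots along a diagonal have at most $m+1$ distinct labels. Lemmas 4.3 and 4.4 therefore give $\mathbb E[K^+]\le n(2m^2+m+1)N^{n-1}$, where $N=O(m^3\phi\Lambda)$.

The algorithm builds all the trees, using $O(m)$ greatest-equilibrium computations per node. For each label $U$, it computes the least contract $\beta$ at which $U$ is stable. The share $\beta_i$ is zero if $U_i=\emptyset$. Otherwise it is the last critical point of the single-agent instance $X\mapsto f(X\cup U_{-i})-f(U_{-i})$ on $U_i$. A single-agent supermodular instance has at most $m$ critical points, and they can be listed in polynomial time [3, 6]. The algorithm returns the best feasible pair $(\beta,S^+(\beta))$.

If $\alpha^*$ is optimal and feasible, then $U=S^+(\alpha^*)$ is a label. Its contract satisfies $\beta\le\alpha^*$ and $S^+(\beta)\supseteq U$, so the output is optimal. ∎

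### 4.3 Lower Bounds

**Remark 4.5.** Theorem 4.1 fails with $K$ in place of $K^+$. Let agent 1 own $z,x_1,\dots,x_k$, and let agent 2 own $y_1,\dots,y_k$. In indicator notation and before normalization, let
$$f=\sum_tx_ty_t+z\Big(1+\sum_t2^{-t}y_t\Big).$$
Give $z$ cost $0.5$ and every other action cost $0.01$, each up to 1%. For every $H\subseteq[k]$, the profile $\{z\}\cup\{x_t,y_t:t\in H\}$ is an equilibrium at $(0.6,0.015)$. Its critical share for agent 1 is $c_z/(1+\sum_{t\in H}2^{-t})$. Hence $K\ge2^k$.

**Proposition 4.6.** *For fixed $n\ge2$ and $\gamma<n-1$, no bound of the form $\mathbb E[K^+]\le\mathrm{poly}(m,\Lambda)\,\phi^\gamma$ holds for all perturbed supermodular instances.*

*Proof.* Fix an integer $B$ with $B^{n-1-\gamma}\ge2n$. By pigeonhole, there is a set $\mathcal D\subseteq\{0,\dots,B-1\}^n$ of at least $B^{n-1}/n$ vectors with the same coordinate sum.

Agent $i$ owns actions $(i,t,b)$ for $t\in[k]$ and $b\in[B-1]$, where we call $t$ the stage. For a word $w=(d^1,\dots,d^t)\in\mathcal D^t$, put
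$$S(w)=\{(i,r,b):r\le t,\ b\le d_i^r\},\qquad x_i(w)=\sum_{r\le t}d_i^rB^{-r}.$$
Distinct words of equal length give distinct sets of equal size. Let $\sigma=B^{-k}/10$ and $\lambda=\sigma/(2m|\mathcal D|^k)$, and define
$$f(S)=\sum_{(i,t,b)\in S}\ \sum_{w\in\mathcal D^{t-1}:\,S(w)\subseteq S}\frac{2\lambda^t}{1+x_i(w)+bB^{-t}}.$$
This is a nonnegative combination of monomials, so it is monotone and supermodular. It is at most $\sigma\le1$. A stage-$t$ action costs $\lambda^t$ times an independent uniform factor in $[1-\sigma,1+\sigma]$. Thus $m=O(k)$, $\Lambda=O(k^2)$ and $\phi=10B^k$.

For $w\in\mathcal D^k$, set $\alpha_i=(1+x_i(w)+B^{-k}/2)/2\le1$. We show by induction on stages that every equilibrium $S$ at $\alpha$ equals $S(w)$.

Suppose they agree before stage $t$, and let $w'$ be the prefix of $w$ of length $t-1$. It is the only word of that length whose set lies in $S$. The marginal reward of $j=(i,t,b)$ with respect to $S-j$ is therefore $\lambda^t(1/\theta+\xi)$. Here $\theta=(1+x_i(w')+bB^{-t})/2\le1$, and $\xi\in[0,\sigma]$ comes from later stages.

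If $b\le d_i^t$, then $\alpha_i\ge\theta+2.5\sigma$, so $\alpha_i(1/\theta+\xi)>1+\sigma$ and $j\in S$. Otherwise $\alpha_i\le\theta-2.5\sigma$, so $\alpha_i(1/\theta+\xi)<1-\sigma$ and $j\notin S$.

Hence $K^+\ge|\mathcal D|^k\ge2^k(\phi/10)^\gamma$ for every realization of the costs. ∎

## 5 Arbitrary Rewards: Reduction to Equilibrium Selection

For worst-case costs, a selection oracle does not suffice for small constant additive error with polynomially many queries, even for two agents [7, Section 4.2]. Under noise it suffices for any fixed number of agents.

**Theorem 5.1.** *Let $f$ be any monotone reward function, let the costs be perturbed, and let $0<\varepsilon\le1/3$. Solve equilibrium selection at each of the $O(\Lambda/\varepsilon)^n$ feasible $\varepsilon$-grid contracts, and return the best pair. Its expected utility is at least $\mathbb E[\mathrm{OPT}]-(3m\phi+2n)\varepsilon$.*

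*Proof.* Number the actions $1,\dots,m$, and put $\eta=3\varepsilon$. Call $(\alpha,S)$ *$t$-robust* if $S$ is an equilibrium at $\alpha$ after the costs of all actions $j\le t$ outside $S$ are divided by $1+\eta$. Let $V_t\in[0,1]$ be the largest principal utility of a $t$-robust pair. Then $V_0=\mathrm{OPT}$.

Fix $\tau>0$ and all costs except $c_t$. Consider the values of $c_t$ for which some $(t-1)$-robust pair with $t\notin S$ has utility at least $\tau$. They form an upward-closed set, whose infimum we call $\theta$.

Suppose that $V_{t-1}\ge\tau>V_t$. A pair attaining $V_{t-1}$ must omit $t$, since otherwise it would be $t$-robust. So $c_t$ belongs to the set above, while $c_t/(1+\eta)$ does not. Thus $\theta\le c_t\le(1+\eta)\theta$, which has probability at most $\phi\eta$ by (1). Integrating over $\tau\in(0,1]$ and summing over $t$ gives
$$\mathbb E[V_m]\ge\mathbb E[\mathrm{OPT}]-3m\phi\varepsilon.$$

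Now let $(\alpha,S)$ attain $V_m$, and round $\alpha$ up to a grid contract $\alpha'$. We claim that $S\in\mathsf{NE}(\alpha')$. Consider a deviation of agent $i$ that adds actions of total cost $a$, drops actions of total cost $b$, and changes the reward by $\Delta\le1$. Robustness gives $\alpha_i\Delta\le a/(1+\eta)-b$.

If $\Delta\le0$, then $\alpha_i'\Delta\le\alpha_i\Delta\le a-b$. If $\Delta>0$, monotonicity implies that some action is added, so $a\ge\kappa$. By (2) and $\varepsilon\le1/3$,
$$\alpha_i'\Delta\le(1+\varepsilon)\alpha_i\Delta+\varepsilon\kappa\le\Big(\frac{1+\varepsilon}{1+3\varepsilon}+\varepsilon\Big)a-b\le a-b.$$
In both cases the deviation is unprofitable.

Rounding raises the total share by at most $2n\varepsilon$. If $\alpha'$ is feasible, the algorithm obtains at least $V_m-2n\varepsilon$. Otherwise $V_m\le2n\varepsilon$, and the zero contract gives the same bound. ∎
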